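# Long memory changes the scaling law of online gradient descent in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time online gradient descent for linear regression on a Gaussian stream whose principal components are independent Ornstein–Uhlenbeck processes. We prove a deterministic equivalence for the two-point function of the dynamics in two regimes: weakly coupled modes, and the late-time limit of power-law streams with long memory. Let mode $j$ have variance $j^{-\alpha}$, correlation time $j^b$ and target power $j^{-1-\beta}$, with noiseless labels, $\alpha>1$ and $0<\beta<\alpha+\max(b,\alpha-1)$. If $b\le\alpha-1$, the test loss is $t^{-\beta/\alpha+o(1)}$, as for independent samples. If $b>\alpha-1$, so that the autocorrelation of the stream decays more slowly than $1/t$, the test loss is asymptotic to $c\,t^{-\beta/(1+b)}$. The constant $c$ is then independent of the learning rate, and the training loss has a strictly larger exponent. No deterministic learning-rate schedule or fixed diagonal preconditioner improves on the rate $t^{-\beta/(1+b)}$.

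## I. Introduction

The loss of a large neural network often falls as a power of its training time [1, 2]. Linear models offer the best understood account of such laws. There the exponent is set by the spectrum of the data and the alignment of the target with it [3–5]. Atanasov, Bordelon, Zavatone-Veth, Paquette and Pehlevan [6] unified much of this theory through a deterministic equivalence for a product of two resolvents, in which an $S$-transform acts as a response function. Recent rigorous work includes dimension-free equivalents for spectral filters [7] and mean field limits of multi-pass stochastic gradient descent (SGD) [8].

These works take the training samples to be independent. A learner that reads a time series in order sees correlated samples, often with correlations on many time scales. For ridge regression with one temporal correlation shared by all features, [9] found the scaling exponents unchanged. For online learning with dependent inputs, adaptive filtering provides convergence bounds under persistent excitation [10], small-step expansions [11], and an approximate transfer function for the error [12]. Bounds in terms of a mixing time appear in [13]. These results do not give the learning curve when there are infinitely many modes and no finite mixing time.

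In this work, we find that curve when each mode has its own correlation time. Superposing such modes is a classical mechanism for long memory [14]. In our power-law family, the exponent changes exactly when the autocorrelation decays more slowly than $1/t$. The theorems concern the expected loss of the random dynamics itself, with no closure approximation. Our variational bounds adapt the Wiener chaos truncations used to study superdiffusion [15, 16].

The paper is organized as follows.

- In Section II, we define the model, its response function $S$, and a matrix $G$ built from $S$.
- In Section III, we express both losses through a two-point function $p_t$ generated by a self-adjoint semigroup.
- In Section IV, we prove the equivalence $p_t\simeq e^{-tG^{-1}}$ in the two regimes named above.
- In Section V, we derive the scaling laws, using tail estimates proved in the appendices.
- In Section VI, we prove a lower bound for all deterministic schedules and fixed diagonal preconditioners.

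## II. Setup

The input at time $t$ has coordinates $x_j(t)=\sqrt{\lambda_j}\,z_j(t)$, where the $z_j$ are independent stationary processes:

$$dz_j=-\gamma_jz_j\,dt+\sqrt{2\gamma_j}\,dB_j .$$

Mode $j$ has variance $\lambda_j>0$ and correlation time $\tau_j=1/\gamma_j$. There may be infinitely many modes, provided $\sum_j\lambda_j<\infty$ and $\sup_j\gamma_j<\infty$. The label is $y=\bar w\cdot x$, where $\sum_j\lambda_j\bar w_j^2<\infty$. We train by

$$\dot w=\eta\,x(t)\,\big(y(t)-x(t)\cdot w\big),\qquad w(0)=0. \tag{1}$$

This is the $h\to0$ limit of SGD with batch size one and step $\eta h$, applied to samples taken at spacing $h$. With $\Delta w=\bar w-w$, the test and training losses are

$$R(t)=\mathbb E\sum_j\lambda_j\Delta w_j(t)^2,\qquad \hat R(t)=\mathbb E\,\big(x(t)\cdot\Delta w(t)\big)^2 .$$

We write $\mu_j=\eta\lambda_j$ and $\xi=\sqrt\eta\,x$.

### A. Power-Law Streams

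Our main example is

$$\lambda_j=j^{-\alpha},\qquad \tau_j=j^b,\qquad \lambda_j\bar w_j^2=j^{-1-\beta},\qquad \alpha>1,\quad b\ge0,\quad\beta>0. \tag{2}$$

For $b>0$, weaker features persist for longer, and $\mathbb E\,x(t)\cdot x(0)\asymp t^{-(\alpha-1)/b}$ at large $t$. We say that the stream has **long memory** if $b>\alpha-1$. We set

$$a=\max(\alpha,1+b),\qquad J=t^{1/a}.$$

It will turn out that of order $J$ modes are learned by time $t$. Under (2), constants in $\lesssim$ may depend on $\alpha,b,\beta,\eta$ and on any small exponents that we fix.

### B. The Response Function

Define

$$S(s)=1+\sum_k\frac{\mu_k}{s+\gamma_k},\qquad G_{jk}=\frac{S(\gamma_j)}{2\mu_j}\,\delta_{jk}+\frac1{2(\gamma_j+\gamma_k)} . \tag{3}$$

The function $1/S$ is the continuous-time form of the transfer function in [12]. It plays the part of the reciprocal $S$-transform in [6]. Expanding the square shows that, for finitely supported $h_j=2\mu_jg_j$,

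$$h^\top Gh=2\sum_j\mu_jg_j^2+\sum_{j,k}\mu_j\mu_k\frac{(g_j+g_k)^2}{\gamma_j+\gamma_k}. \tag{4}$$

In particular, $G\succeq\operatorname{diag}(1/(2\mu_j))$.

## III. Dynamics of Online Learning

### A. The Two-Point Function

Let $U(t)$ solve $\dot U=-\xi\xi^\top U$ with $U(0)=1$. It is a contraction, and $\Delta w=U\bar w$. Define

$$p_t(j,k)=\mathbb E\,U_{jk}(t)^2,\qquad n_k(t)=\sum_jp_t(j,k)\le1 .$$

Reversing time preserves the law of the stream and transposes $U$. Hence $p_t$ is symmetric.

Flipping the sign of one $z_k$ also preserves the law, and conjugates $U$ by that sign flip. Cross terms between different coordinates of $\bar w$ therefore vanish. Since $\frac d{dt}|Ue_k|^2=-2(\xi\cdot Ue_k)^2$, we get

$$R(t)=\sum_{j,k}\lambda_j\,p_t(j,k)\,\bar w_k^2,\qquad \hat R(t)=-\frac1{2\eta}\sum_k\dot n_k(t)\,\bar w_k^2 . \tag{5}$$

If $\bar w\notin\ell^2$, these formulas follow by truncating $\bar w$. Indeed, (1) is linear in $y$ and gives $|w(t)|^2\le\frac\eta2\int_0^ty^2$.

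### B. A Variational Formula

Let $\mathcal L=\sum_j\gamma_j(\partial_j^2-z_j\partial_j)$ be the generator of $z$. Consider symmetric matrix-valued functions $M(z)$, with $\langle M,M'\rangle=\mathbb E\operatorname{Tr}MM'$. The Feynman–Kac formula gives

$$\mathbb E\big[U(t)^\top M(z(t))U(t)\,\big|\,z(0)\big]=e^{-tH}M,\qquad HM=-\mathcal LM+\xi\xi^\top M+M\xi\xi^\top .$$

By the product formula for form sums [17], $H$ is the nonnegative self-adjoint operator with quadratic form

$$\mathcal E(M)=\sum_j\gamma_j\,\mathbb E\|\partial_jM\|_F^2+2\,\mathbb E|M\xi|^2 .$$

Identify a vector $\phi$ with the constant matrix $\operatorname{diag}(\phi)$. Then $\phi^\top p_t\psi=\langle\phi,e^{-tH}\psi\rangle$. This function is holomorphic on $\operatorname{Re}t>0$, where it is bounded by $|\phi||\psi|$. Its Laplace transform satisfies

$$\int_0^\infty e^{-st}\phi^\top p_t\phi\,dt=\sup_M\Big\{2\langle\phi,M\rangle-s\|M\|^2-\mathcal E(M)\Big\}. \tag{6}$$

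In the same way, $\mathbb EU_{kk}(t)=\langle e_k,e^{-tH_1}e_k\rangle$. Here $H_1$ acts on vector-valued functions and has the form $\mathcal E_1(v)=\sum_j\gamma_j\mathbb E|\partial_jv|^2+\mathbb E(\xi\cdot v)^2$.

## IV. Two-Point Deterministic Equivalence

### A. An Upper Bound for Every Stream

Given $M$, put $f_j=\mathbb EM_{jj}$ and $A_{jk}=\mathbb E[(z_jz_k-\delta_{jk})M_{jk}]$. Also put

$$\rho_j=\mathbb E[z_j(M\xi)_j]=\sqrt{\mu_j}f_j+\sum_k\sqrt{\mu_k}A_{jk}.$$

Keeping only these Hermite coefficients of $M$ and $M\xi$ gives

$$\mathcal E(M)\ge\sum_{j\ne k}(\gamma_j+\gamma_k)A_{jk}^2+\sum_j\gamma_jA_{jj}^2+2\sum_j\rho_j^2 .$$

For finitely supported $h_j=2\mu_jg_j$, the symmetry of $A$ gives

$$h\cdot f=2\sum_j\sqrt{\mu_j}\,g_j\rho_j-\sum_{j,k}\sqrt{\mu_j\mu_k}\,(g_j+g_k)A_{jk}.$$

By Cauchy–Schwarz and (4), $(h\cdot f)^2\le\mathcal E(M)\big(h^\top Gh+\frac12\sum_j\tau_jh_j^2\big)$. Now split $\phi=(\phi-h)+h$ in (6). For every such $h$,

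$$\int_0^\infty e^{-st}\phi^\top p_t\phi\,dt\le\frac{|\phi-h|^2}s+h^\top Gh+\frac12\sum_j\tau_jh_j^2 . \tag{7}$$

### B. Weakly Coupled Modes

Suppose that there are finitely many modes, and let $\epsilon=\max_j\mu_j\tau_j$. The last term of (7) is then at most $\epsilon\,h^\top Gh$.

For a matching lower bound, write any vector as $f=Gh$ with $h_j=2\mu_jg_j$. Set $c_{jk}=-(g_j+g_k)/(\gamma_j+\gamma_k)$, so that $f_j+\sum_kc_{jk}\mu_k=g_j$. Take the trial function

$$M_{jj}=f_j,\qquad M_{jk}=c_{jk}\xi_j\xi_k\quad(j\ne k).$$

Since $c_{jj}=-\tau_jg_j$,

$$\mathbb E(M\xi)_j^2=\mu_j\Big[(1+\mu_j\tau_j)^2g_j^2+2\sum_{k\ne j}c_{jk}^2\mu_k^2\Big].$$

The gradient part of $\mathcal E(M)$ is $\sum_{j\ne k}(\gamma_j+\gamma_k)\mu_j\mu_kc_{jk}^2$. Comparing with (4) yields

$$\mathcal E(M)\le(1+\epsilon)^2f^\top G^{-1}f,\qquad \|M\|^2\le|f|^2+\tfrac12\tau_{\max}f^\top G^{-1}f .$$

Optimizing over $f$ in (6) and over $h$ in (7) proves the first claim below.

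**Theorem 1.** For every stream with finitely many modes and every $s>0$,

$$\boxed{\Big(s+\big[(1+\epsilon)^2+\tfrac12s\tau_{\max}\big]G^{-1}\Big)^{-1}\preceq\int_0^\infty e^{-st}p_t\,dt\preceq\Big(s+\frac{G^{-1}}{1+\epsilon}\Big)^{-1}.}$$

Along any sequence of such streams with $\mu_{\max}\tau_{\max}\to0$, we have $\sup_{t\ge0}\|p_t-e^{-tG^{-1}}\|_{\rm op}\to0$.

*Proof of the second claim.* Take any sequence of times $t$ and unit vectors $\phi$. Along a subsequence, either $t\mu_{\max}\to0$ or $t/\tau_{\max}\to\infty$.

In the first case, both matrices lie between $1-2t\mu_{\max}$ and $1$. In the second, put $s=\sigma/t$. The spectral measures of $tH$ and $tG^{-1}$ at $\phi$ then have Stieltjes transforms that differ by $o(1)$ for each $\sigma>0$. They have the same vague subsequential limits on $[0,\infty)$, so their integrals against $E\mapsto e^{-E}$ differ by $o(1)$. ∎

The total coupling $\sum_j\mu_j\tau_j$ need not be small. For example, take $D$ modes with $\lambda_j=O(1/D)$ and bounded $\eta,\tau_j,\bar w_j$. Then Theorem 1 and (5) determine $R(t)$ up to $o(1)$, uniformly in time.

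The diagonal term of $G$ slows mode $j$ by the factor $S(\gamma_j)$. The other term exchanges error between modes, and it matters at leading order. For $D$ identical modes, $G$ gives the decay rate $2\mu/(2S(\gamma)-1)$ for the loss. Its first term alone would give $2\mu/S(\gamma)$.

### C. The Long-Memory Limit

Now assume (2) with $b>\alpha-1$. Here $\epsilon$ need not be small, and it is infinite when $b>\alpha$. On $L^2(0,\infty)$, define

$$\mathcal G(h)=\frac\kappa2\int r^{1+b}h(r)^2dr+\frac12\iint\frac{h(r)h(r')}{r^{-b}+r'^{-b}}\,dr\,dr',\qquad \kappa=\int_0^\infty\frac{r^{-\alpha}\,dr}{1+r^{-b}}=\frac{\pi/b}{\sin\frac{\pi(\alpha-1)}b}.$$

The kernel in the second term is positive semidefinite. Hilbert's inequality for homogeneous kernels [18] bounds that term by $\frac\pi{2b}\int r^{1+b}h^2$. Thus $\mathcal G$ is a closed form, and step functions with compact support in $(0,\infty)$ are a core. We also write $\mathcal G$ for the associated injective self-adjoint operator. As in (4), with $g=r^\alpha h/2$,

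$$\mathcal G(h)=\iint(rr')^{-\alpha}\frac{(g(r)+g(r'))^2}{r^{-b}+r'^{-b}}\,dr\,dr' . \tag{8}$$

**Proposition 2.** Assume (2) with $b>\alpha-1$, and fix $\eta>0$. Let $\phi,\psi$ be piecewise continuous with compact support in $(0,\infty)$. For each $u>0$, as $t\to\infty$,

$$\boxed{\frac1J\sum_{j,k}\phi(j/J)\,p_{ut}(j,k)\,\psi(k/J)\longrightarrow\big\langle\phi,e^{-u\mathcal G^{-1}}\psi\big\rangle .}$$

The derivatives in $u$ also converge.

*Proof.* By polarization and $\|p_t\|_{\rm op}\le1$, we may take $\phi=\psi$ to be a step function. Let $Q_t$ be (6) at $s=\sigma/t$ and $\phi_j=\phi(j/J)$, divided by $Jt$. By the spectral measure argument above, it suffices to show that for each $\sigma>0$,

$$Q_t\longrightarrow Q:=\min_h\Big\{\frac{\|\phi-h\|^2}\sigma+\mathcal G(h)\Big\}=\big\langle\phi,(\sigma+\mathcal G^{-1})^{-1}\phi\big\rangle .$$

*Upper bound.* Insert $h_j=h(j/J)$ in (7), with $h$ a step function. Riemann sums give

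$$S(\gamma_j)/\mu_j=j^\alpha/\eta+(\kappa+o(1))\,j^{1+b}.$$

The first term is negligible, which is why $\eta$ disappears. The last term of (7) is $O(t)=o(Jt)$. Hence $\limsup Q_t\le Q$.

*Lower bound.* Partition an interval $[1/L,L]$ containing the support of $\phi$ into finitely many cells $B$, on each of which $\phi$ is constant. Let $\Pi_B$ project onto the modes with $j/J\in B$. Let $\Lambda_B$ be the sum of their $\mu_j$, and put $v_B=\Pi_B\xi/\sqrt{\Lambda_B}$. For a fixed symmetric array $A_{BB'}$, define

$$f_B=-\sum_{B'}A_{BB'}\sqrt{\Lambda_{B'}/\Lambda_B},\qquad \theta_B=\sum_{B'}A_{BB'}\sqrt{\Lambda_{B'}/\Lambda_B}\,\big(|v_{B'}|^2-1\big),$$

$$M=\sum_Bf_B\Pi_B+\sum_{B,B'}A_{BB'}v_Bv_{B'}^\top-\sum_B\theta_B\frac{v_Bv_B^\top}{|v_B|^2}.$$

Then $M\xi=0$ identically.

Each cell contains of order $J$ modes of comparable variance. So, in every fixed $L^q$, we have $\theta_B=O(J^{-1/2})$, $\partial_j\theta_B=O(J^{-1})$ and $|v_B|^{-1}=O(1)$. The last sum in $M$ therefore has gradient energy $O(J^{-b-1})$. The last two sums have norm $O(1)=o(\sqrt J)$. Using $\partial_jv_B=\sqrt{\mu_j/\Lambda_B}\,e_j$ for $j/J\in B$, we find

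$$J^b\mathcal E(M)\to\sum_{B,B'}(\bar\gamma_B+\bar\gamma_{B'})A_{BB'}^2,\qquad \ell_B=\int_Br^{-\alpha}dr,\quad \bar\gamma_B=\frac1{\ell_B}\int_Br^{-\alpha-b}dr .$$

Insert $tM$ in (6), and let $f$ denote the limiting step function with values $f_B$. Finite-dimensional quadratic duality gives

$$\begin{aligned}\liminf Q_t&\ge\max_A\Big\{2\langle\phi,f\rangle-\sigma\|f\|^2-\sum_{B,B'}(\bar\gamma_B+\bar\gamma_{B'})A_{BB'}^2\Big\}\\&=\min_h\Big\{\frac{\|\phi-h\|^2}\sigma+\sum_{B,B'}\ell_B\ell_{B'}\frac{(g_B+g_{B'})^2}{\bar\gamma_B+\bar\gamma_{B'}}\Big\}.\end{aligned}$$

The minimum is over $h$ constant on cells and zero elsewhere, with $g_B=|B|h_B/(2\ell_B)$.

Let $L\to\infty$ and let the mesh tend to zero. The minimizers satisfy $\|\phi-h\|\le\|\phi\|$, so a subsequence converges weakly to some $h$. Restrict the double sum to a compact square, apply weak lower semicontinuity, and then enlarge the square. This bounds $\liminf Q_t$ below by $\|\phi-h\|^2/\sigma$ plus the integral in (8).

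That integral is therefore finite. Expanding it on compact squares and dropping the positive semidefinite cross term shows that $\int r^{1+b}h^2<\infty$. So the integral equals $\mathcal G(h)$, and $\liminf Q_t\ge Q$. ∎

## V. Application I: Scaling Laws

Proposition 2 describes the modes of order $J$. The loss gives far more weight to the leading modes, so we must also control the error that reaches them. The next lemma, proved in the appendices, does this.

For a power of two $I$, we also write $I$ for the block of modes $[I,2I)$. Let $d_u(j,k)=p_u(j,k)-\delta_{jk}$ if $k$ lies in a block $K>J$, and $d_u(j,k)=p_u(j,k)$ otherwise.

**Lemma 3.** Assume (2). Fix $0<\delta<a-1$ and let $t\ge1$. Put $\Theta=1$ if $b>\alpha-1$, and $\Theta=t^\delta$ otherwise. Then

$$1-\mathbb EU_{kk}(u)\lesssim(J/k)^\alpha\qquad(u\le2t), \tag{9}$$

$$\sum_{k\in K}n_k(t)\lesssim\Theta J\,(K/J)^{a-\delta}\qquad(K\le J). \tag{10}$$

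For all blocks $I,K$, with $r=I/J$ and $r'=K/J$,

$$\frac1t\int_{t/2}^{2t}\sum_{j\in I,\,k\in K}|d_u(j,k)|\,du\lesssim\Theta J\,\frac{\min(r,1)^{a-\delta}\min(r',1)^{a-\delta}}{\max(r,r',1)^{\alpha-1}} . \tag{11}$$

**Theorem 4.** Assume (2), fix $\eta>0$, and let $\beta<\alpha+a-1$. As $t\to\infty$:

1. If $b\le\alpha-1$, then $R(t)=t^{-\beta/\alpha+o(1)}$.
2. If $b>\alpha-1$, then

$$\boxed{R(t)\sim c\;t^{-\frac\beta{1+b}},\qquad \hat R(t)\sim\frac{\hat c}\eta\;t^{-\frac{\beta+1+b-\alpha}{1+b}} .}$$

The constants $c,\hat c$ are positive and finite, and depend only on $\alpha,b,\beta$. With $\chi_L$ the indicator of $[1/L,L]$, they are

$$c=\lim_{L\to\infty}\big\langle\chi_Lr^{-\alpha},e^{-\mathcal G^{-1}}\chi_Lr^{\alpha-1-\beta}\big\rangle,\qquad \hat c=\frac12\lim_{L\to\infty}\big\langle\chi_L,\mathcal G^{-1}e^{-\mathcal G^{-1}}\chi_Lr^{\alpha-1-\beta}\big\rangle .$$

*Proof.* By (9), $p_t(k,k)\ge(\mathbb EU_{kk})^2\ge\frac14$ for $k\ge C_1J$, with $C_1$ a large constant. Hence $R(t)\gtrsim J^{-\beta}$ in both cases.

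*Removing the time average.* Let $F$ be holomorphic on $\operatorname{Re}u>0$, with $|F|\le A$ and $\int_{1/2}^2|F|\le A'\le A$. For every $\vartheta>0$,

$$|F(u)|+|F'(u)|\le C_\vartheta\,A'^{\,1-\vartheta}A^\vartheta\qquad(|u-1|\le\tfrac14,\ u\text{ real}). \tag{12}$$

To see this, compare $F$ with its Taylor polynomial of degree $m-1$ on an interval of length $h\le\frac14$. Cauchy's estimates and the equivalence of norms on polynomials give $|F(u)|+h|F'(u)|\le C_m(A'/h+Ah^m)$. Take $h=\frac14(A'/A)^{1/(m+1)}$ with $m$ large.

*The test loss.* Suppose $b>\alpha-1$, and write $\langle r\rangle=\max(r,1/r)$. For each pair of blocks, consider

$$F_{IK}(u)=J^\beta\sum_{j\in I,\,k\in K}\lambda_j\,d_{ut}(j,k)\,\bar w_k^2 .$$

The weights are of order $J^{-1}r^{-\alpha}r'^{\,\alpha-1-\beta}$. We have $a>\alpha$ and $0<\beta<\alpha+a-1$. So, for small $\delta$, (11) gives

$$\int_{1/2}^2|F_{IK}|\lesssim(\langle r\rangle\langle r'\rangle)^{-c_1}\qquad\text{for some }c_1>0.$$

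The holomorphic bound of Section III gives $|F_{IK}|\lesssim(\langle r\rangle\langle r'\rangle)^{C}$. By (12), near $u=1$,

$$|F_{IK}|+|F_{IK}'|\lesssim(\langle r\rangle\langle r'\rangle)^{-c_1/2}. \tag{13}$$

The same bound holds if $j$ and $k$ are restricted to subsets of their blocks.

The right side of (13) is summable over dyadic $r,r'$. The diagonal subtracted in $d$ has tail $J^\beta\sum_{k>LJ}k^{-1-\beta}\lesssim L^{-\beta}$. Thus the part of $J^\beta R(t)$ with $j/J$ or $k/J$ outside $[1/L,L]$ vanishes as $L\to\infty$, uniformly in $t$. Proposition 2 handles the rest and gives $J^\beta R(t)\to c<\infty$. The lower bound above gives $c>0$.

If $b\le\alpha-1$, then $a=\alpha$, and the factor for small $r$ becomes $\Theta r^{-\delta}$. Since $r\ge1/J$, this is at most $t^{3\delta}r^\delta$. The same argument gives $R(t)\lesssim t^{3\delta}J^{-\beta}$ for every small $\delta$. This proves part 1.

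*The training loss.* Suppose again that $b>\alpha-1$. Replace $J^\beta\lambda_j$ by $J^{\beta-\alpha}$ in $F_{IK}$. Estimate (13) still holds, with decay in large $r$ now supplied by the denominator of (11). We may therefore differentiate the sum over blocks term by term. By (5) and Proposition 2, $\eta\,tJ^{\beta-\alpha}\hat R(t)\to\hat c$.

To see that $\hat c>0$, take a block $K\asymp J$ with $K\ge C_1J$. Then $\sum_{k\in K}n_k(t)\ge K/4$. By (10), this sum is at most $K/8$ at time $C_2t$, for a large constant $C_2$. Hence $\int_t^{C_2t}\hat R\gtrsim J^{\alpha-\beta}$, which rules out $\hat c=0$. ∎

With long memory, $R/\hat R\asymp\eta J^{1+b-\alpha}\asymp S(J^{-b})$. The loss measured on the stream thus understates the test loss by a growing power of $t$, although no sample is reused.

The following heuristic reading is not used in the proofs. Put $m_j=\mathbb E\Delta w_j^2$, so that the equivalent dynamics is $m=-G\dot m$. For a mode that is already learned, the second term of (3) gives $m_j\approx\eta\tau_j\hat R$. Each mode thus has its own SGD temperature, proportional to its correlation time. Long memory makes $\sum_j\lambda_j\tau_j$ diverge. Error then passes from slow modes to faster ones before it is removed.

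## VI. Application II: Schedules and Preconditioners

Replace $\eta$ in (1) by $\eta(t)P$. Here $\eta(t)\ge0$ is deterministic and locally integrable. The matrix $P=\operatorname{diag}(P_j)$ is fixed and positive, with $\sum_jP_j\lambda_j<\infty$. For independent samples, such a preconditioner changes $\alpha$ and hence the exponent. Correlations limit what it can do.

**Theorem 5.** There is an absolute constant $C$ with the following property. Suppose that a set $B$ of $2m$ modes has correlation times at least $\tau$, and that $m\ge C(1+t/\tau)$. Then, for every such schedule and preconditioner,

$$R(t)\ge\frac m4\min_{k\in B}\lambda_k\bar w_k^2 .$$

In particular, under (2), $R(t)\ge c'\,t^{-\beta/(1+b)}$ for all $t\ge1$, where $c'>0$ depends only on $b$ and $\beta$.

*Proof.* Set $\mu_j=P_j\lambda_j$ and $\xi_j=\sqrt{\mu_j}z_j$. The propagator of $P^{-1/2}\Delta w$ solves $\dot U=-\eta(t)\xi\xi^\top U$ and is a contraction. Sign symmetry gives $R(t)\ge\sum_k\lambda_k\bar w_k^2(\mathbb EU_{kk})^2$.

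Let $B'$ contain the $m$ modes of $B$ with smallest $\mu_j$, and let $B''$ contain the others. Let $z',z''$ be the corresponding parts of $z$. Define

$$\xi'=\Pi_{B'}\xi,\qquad v=\frac1{|z''|^2}\sum_{j\in B''}\frac{z_je_j}{\sqrt{\mu_j}},\qquad M=\Pi_{B'}-\xi'v^\top .$$

Then $\operatorname{Tr}M=m$ and $M\xi=0$. The drift of $\operatorname{Tr}(MU)$ is therefore $\operatorname{Tr}((\mathcal LM)U)$, whatever the schedule.

The vectors $\xi'$ and $v$ depend on disjoint coordinates, so $\mathcal LM=-(\mathcal L\xi')v^\top-\xi'(\mathcal Lv)^\top$. Direct differentiation and the ordering of the $\mu_j$ give

$$|\xi'||v|\le\frac{|z'|}{|z''|},\qquad |\mathcal L\xi'||v|+|\xi'||\mathcal Lv|\le\frac{C'}\tau\,\frac{|z'|}{|z''|}\Big(1+\frac m{|z''|^2}\Big).$$

For $m\ge8$, these have expectations $O(1)$ and $O(1/\tau)$. Hence

$$\sum_{k\in B'}\mathbb EU_{kk}(t)\ge m-C''(1+t/\tau)\ge m/2 .$$

Cauchy–Schwarz gives the first claim. For the second, take $B=[2m,4m)$ with $m$ a large multiple of $t^{1/(1+b)}$. ∎

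In the long-memory range of Theorem 4, gradient descent at any constant learning rate is therefore optimal in this class up to a constant factor, as $t\to\infty$.

The lower bound is also attained whenever $b>0$ and $\beta<1+2b$. Choose $\alpha'\in(1,1+b)$ with $\beta<\alpha'+b$, and set $P_j=j^{\alpha-\alpha'}$. This replaces $\alpha$ by $\alpha'$ in (2), and Theorem 4 applies.

## VII. Conclusion

For the streams studied here, the two-point function of online learning is governed by a diagonal response term and a Cauchy matrix of correlation rates. With long memory, the number of learned modes is set by the correlation times. The spectral exponent drops out of the test exponent, the learning rate drops out of the prefactor, and the training and test losses follow different power laws.

The proofs use continuous time, noiseless labels and independent Gauss–Markov modes, with no finite-width bottleneck. We have not determined the exponent for $\beta\ge\alpha+a-1$. When $b\le\alpha-1$, this threshold is $\beta=2\alpha-1$, where the exponent for independent samples saturates because of SGD noise [5]. Discrete steps, finite width and replay of past samples remain open.

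## Appendix A: Error in Slow and Fast Modes

### 1. Slow Modes

We prove (9). It is trivial for $k\le J$. Since $0\le1-e^{-uE}\le\min(1,uE)$ for $E\ge0$, every vector-valued $v$ satisfies

$$1-\mathbb EU_{kk}(u)\le2\|e_k-v\|^2+2u\,\mathcal E_1(v).$$

If $a=\alpha$ or $t$ is bounded, take $v=e_k$, for which $\mathcal E_1(v)=\mu_k$.

Otherwise, let $\xi'$ be the part of $\xi$ in the modes $[J/2,J)$, and take $v=e_k-\xi_k\xi'/|\xi'|^2$. Then $\xi\cdot v=0$. The inversion $\xi'\mapsto\xi'/|\xi'|^2$ has derivative of norm $|\xi'|^{-2}$. Inverse chi-square moments give

$$\|e_k-v\|^2\lesssim k^{-\alpha}J^{\alpha-1},\qquad \mathcal E_1(v)\lesssim k^{-\alpha}J^{\alpha-1-b}.$$

As $u\le2J^{1+b}$, this proves (9).

For the rest of this appendix, write $w(u)=U(u)e_k$ and $e=\xi\cdot w$. We have $|w|^2=1-2\int_0^ue^2$ and $1-w_k=\int_0^u\xi_ke$. Consequently,

$$|w-e_k|^2+2\int_0^ue^2=2(1-w_k),\qquad |w-e_k|^2\le\int_0^u\xi_k^2 . \tag{14}$$

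### 2. Fast Modes

**Lemma 6.** Assume (2) and fix $\varepsilon>0$. For $t\ge1$, any block $I\le J$, any mode $k$ and $0\le t_1\le2t$,

$$\int_{t_1}^{2t}\sum_{j\in I}\lambda_jp_u(j,k)\,du\lesssim(I^{a-\alpha}+t^\varepsilon)\,\mathcal B .$$

This holds with either (i) $\mathcal B=n_k(t_1)+1/t$ or (ii) $\mathcal B=(J/k)^\alpha$.

*Proof.* In case (i), put $\tilde w=w$. In case (ii), we may take $t_1=0$, and we put $\tilde w=w-e_k$. All time integrals below are over $[t_1,2t]$. By contractivity in case (i), and by (9) and (14) in case (ii),

$$\mathbb E\int e^2+\sup_{t_1\le u\le2t}\mathbb E|\tilde w(u)|^2\lesssim\mathcal B . \tag{15}$$

This already proves the lemma for bounded $t$, so assume that $t$ is large.

For $s\ge J^{-b}$, define

$$q_s=\sum_j\frac{\xi_jw_j}{s+\gamma_j},\qquad \hat S_s=1+\sum_j\frac{\xi_j^2}{s+\gamma_j},\qquad v_s=2\sum_j\frac{\gamma_j\mu_jw_j^2}{(s+\gamma_j)^2}.$$

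Itô's formula gives

$$dq_s=(sq_s-\hat S_se)\,du+dN_s,\qquad d\langle N_s\rangle=v_s\,du, \tag{16}$$

where $N_s$ is a martingale. Put $Y(s)=\mathbb E\int(s^2q_s^2+sv_s)$. The left side of the lemma is $\lesssim Y(I^{-b})$. Keeping only mode $\lceil J\rceil$ in $S$ shows that

$$\mu_k/s\lesssim S(s)(J/k)^\alpha . \tag{17}$$

At each fixed time, we will discard an event of probability at most $e^{-t^c}$ for some $c>0$. Every term below is bounded by $W$ times a variable whose fourth moment is polynomial in $t$. Here $W=1$ in case (i). In case (ii), (14) allows $W=\mu_k+\xi_k(u)^2+\int_0^{2t}\xi_k^2$. By Hölder's inequality, the discarded events contribute $O(\mathcal B)$. The same moment bounds show that the stochastic integrals have mean zero.

*Step 1: a crude bound.* Apply (16) to $q_s^2$, and use $2\hat S_sq_se\le sq_s^2+\hat S_s^2e^2/s$. This gives

$$Y(s)\le s\,\mathbb Eq_s(2t)^2+\mathbb E\int\hat S_s^2e^2 .$$

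Cauchy–Schwarz gives $sq_s^2\le2\hat S_s|\tilde w|^2+2\xi_k^2/s$, where the last term is needed only in case (ii). Outside a discarded event, $\hat S_s\le t^\varepsilon S(s)$. By (15) and (17),

$$Y(s)\lesssim t^{2\varepsilon}S(s)^2\mathcal B . \tag{18}$$

If $b\le\alpha-1$, then $S(s)\lesssim\log t$. The lemma follows in this case after renaming $\varepsilon$.

*Step 2: comparing neighboring scales.* Suppose $b>\alpha-1$. As $s\to0$, we have $S(s)\sim\eta\kappa s^{-\omega}$ with $\omega=(1+b-\alpha)/b>0$. Fix a large constant $m$, and let $s\le t^{-\varepsilon}$. Define

$$f_j=\frac1{s+\gamma_j}-\frac1{ms+\gamma_j},\qquad q=q_s-q_{ms},\qquad \nu=(m-1)s\,q_{ms},\qquad T=\sum_jf_j\xi_j^2 .$$

The mean $\bar T=S(s)-S(ms)$ lies in $[S(s)/2,S(s)]$. By (16),

$$dq=(sq-\nu-Te)\,du+dN,\qquad N=N_s-N_{ms}.$$

Write $d\langle N\rangle=v\,du$ and $d\langle T\rangle=\zeta\,du$.

Let $V=\sum_jf_jw_j^2-q^2/T$, which is nonnegative by Cauchy–Schwarz. The first sum has derivative $-2qe$, so the terms containing $e$ cancel in $dV$. The drift of $-V$ is

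$$\frac{2sq^2-2q\nu+v}T+q^2\Big(\frac\zeta{T^3}-\frac{\mathcal LT}{T^2}\Big)-\frac{2q}{T^2}\frac{d\langle N,T\rangle}{du}. \tag{19}$$

Here $|d\langle N,T\rangle/du|\le\sqrt{v\zeta}$, and

$$\mathcal LT=-2\sum_j\gamma_jf_j\mu_j(z_j^2-1),\qquad \zeta\le8T\max_j\gamma_jf_j\mu_j .$$

We have $\gamma_jf_j\le ms/(s+\gamma_j)$, which is the reason for subtracting the second resolvent in $f_j$. Also,

$$\max_j\frac{\mu_j}{s+\gamma_j}\lesssim s^{\min(\omega,1/b)}S(s).$$

For any fixed $c_0>0$, Bernstein's inequality now shows that, outside a discarded event,

$$\bar T/2\le T\le2\bar T,\qquad |\mathcal LT|\le c_0s\bar T,\qquad \zeta\le c_0s\bar T^2 .$$

For a small absolute $c_0$, expression (19) is then at least

$$\frac{sq^2+v}{4\bar T}-\frac{4\nu^2}{s\bar T}.$$

Next we bound the boundary terms. In case (i), $V(t_1)-V(2t)\le|w(t_1)|^2/s$. In case (ii),

$$V(0)-V(2t)\le\Big[\frac{2(1-w_k)+2|\tilde w|^2}s+\frac{2\xi_k^2}{s^2T}\Big]_{u=2t}.$$

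By (9), (15) and (17), both cases give $s\bar T\,\mathbb E[V(t_1)-V(2t)]\lesssim S(s)\mathcal B$. Integrating (19) therefore yields

$$\mathbb E\int(s^2q^2+sv)\le CS(s)\mathcal B+16\,Y(ms).$$

Since $q_s^2\le2q^2+2q_{ms}^2$ and $v_s\le2v+2v_{ms}$, we conclude that

$$Y(s)\le2CS(s)\mathcal B+34\,Y(ms). \tag{20}$$

*Step 3: iteration.* Choose $m$ so large that $2m^{-\omega}\le1/68$ and $\log34\le\varepsilon\log m$. For large $t$ and $s\le t^{-\varepsilon}$, we then have $34\,S(ms)\le S(s)/2$.

Iterate (20) until the argument exceeds $t^{-\varepsilon}$. As $s\ge1/t$, this takes at most $1+\log t/\log m$ steps. Finish with (18), where now $S\lesssim t^\varepsilon$. The result is

$$Y(s)\lesssim\big(S(s)+t^{5\varepsilon}\big)\mathcal B\qquad(s\ge J^{-b}).$$

Since $S(I^{-b})\asymp I^{a-\alpha}$, the lemma follows after renaming $\varepsilon$. ∎

## Appendix B: Completing the Proof of Lemma 3

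Put $\Theta_0=\Theta^{1/(\alpha+1)}$. Divide Lemma 6 by $tI^{-\alpha}=J^aI^{-\alpha}$ and take $\varepsilon$ small. For $I\le J$, this gives

$$\frac1t\int_{t_1}^{2t}\sum_{j\in I}p_u(j,k)\,du\lesssim\Theta_0\,(I/J)^{a-\delta}\,\mathcal B . \tag{21}$$

In the long-memory case, we used $t^\varepsilon\le I^{a-\alpha}(J/I)^\delta$, which holds when $a\varepsilon\le\min(\delta,a-\alpha)$.

*Proof of (10).* Let $N_K(t)=\sum_{k\in K}n_k(t)$, with $K\le J$. This function is nonincreasing, so $N_K(2t)$ is at most its average over $[t,2t]$. Split the sum over $j$ in that average at $J'=c_2J/\Theta_0$, with $c_2$ a small constant.

By (21) with choice (i), the blocks $I\le J'$ contribute at most $\frac14(N_K(t)+K/t)$. For the other blocks, use the symmetry $p_u(j,k)=p_u(k,j)$ and apply (21) with choice (ii). They contribute

$$\lesssim\Theta_0(K/J)^{a-\delta}\sum_{j>J'}(J/j)^\alpha\lesssim g(t),\qquad g(t):=\Theta_0^\alpha\,J\,(K/J)^{a-\delta}.$$

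Since $K/t\le g(t)$, we obtain

$$N_K(2t)\le\tfrac14N_K(t)+Cg(t).$$

We have $g(t)\le2g(2t)$. Also, $N_K\le K\lesssim g$ on $[K^a/2,2K^a]$. Induction over doublings of time gives $N_K(t)\lesssim g(t)$ for all $t\ge K^a/2$, which proves (10).

*Proof of (11).* By symmetry, assume $I\le K$.

- If $K\le J$, use (21) with choice (i) and $t_1=t/2$. Sum over $k\in K$ and apply the bound on $N_K(t/2)$.
- If $I\le J<K$, use (21) with choice (ii), together with $\sum_{k\in K}(J/k)^\alpha\lesssim Jr'^{\,1-\alpha}$.
- If $J<I$, then $n_k\le1$ gives $\sum_j|p_u(j,k)-\delta_{jk}|\le2(1-p_u(k,k))\le4(1-\mathbb EU_{kk}(u))$. Sum (9) over $k\in K$. ∎
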